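\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{definition}[prop]{Definition}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{remark}[prop]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\allowdisplaybreaks

\begin{document}
\title{Mutual information and conditional mean estimation without independent increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Gaussian and Poisson channels, the derivative of the mutual information is a risk of the noncausal conditional mean estimator. We study what remains of this relation when the noise is a martingale with dependent increments. The noise solves a structure equation with bounded coefficients, and the input is bounded and keeps the jump factors of the likelihood away from zero. The integrated relation survives, for every input law and time horizon, up to the factor by which the instantaneous Fisher information deviates from that of a Gaussian-Poisson reference channel. If the Fisher information is dominated by that of the reference only in mean, for each input signal, then memory multiplies the mutual information by at most $e/(e-1)$, and this constant is sharp. The exact relation is rigid: among normal martingales with the chaos representation property, it holds if and only if the increments are independent. For the Az\'ema martingales with parameter in $[-2,0)$, and for the members of this class whose jumps have one sign, no other smooth loss function restores it.
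\end{abstract}

\section{Introduction}

Guo, Shamai and Verd\'u proved in \cite{GSV05} that the Gaussian channel $dY_t=\alpha X_t\,dt+dW_t$ satisfies
\begin{equation}\label{eq:gauss}
\frac{d}{d\alpha}I(X;Y)=\alpha\,\E\int_0^T(X_t-\hat X_t)^2\,dt ,
\end{equation}
where $\hat X_t$ is the conditional mean of $X_t$ given the whole output. For a point process with intensity $\lambda+\alpha X_t$ they obtained in \cite{GSV08} that
\begin{equation}\label{eq:poisson}
\frac{d}{d\alpha}I(X;Y)=\E\int_0^T\big[X_t\log(\lambda+\alpha X_t)-\hat X_t\log(\lambda+\alpha\hat X_t)\big]dt .
\end{equation}
Following Zakai \cite{Zakai}, R\'eveillac \cite{Rev} treated these relations by Malliavin calculus and placed both channels in the family of channels driven by normal martingales. He extended (\ref{eq:gauss}) and (\ref{eq:poisson}) to deterministic switches between the two regimes. He left open the case of dependent increments, in particular that of the Az\'ema martingales. The purpose of this paper is to answer this question for the derivative in $\alpha$.

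Let us describe the results. The noise is a martingale satisfying
\[
d[Y]_t=g_t\,dt+\phi_t\,dY_t ,
\]
where the gain $g$ and the jump size $\phi$ are bounded and may depend arbitrarily on the past. The likelihood of a signal $x$ is the stochastic exponential of $\alpha\int x\,dY$. Normal martingales correspond to $g\equiv1$, and the Az\'ema martingales to $\phi_t=\beta Y_{t-}$ in addition. Counters with dead time or self-excitation correspond to a random $g$. Inputs are bounded, and $1+\alpha\phi_tX_t$ stays away from zero. Up to the factor $\alpha^2$, the instantaneous Fisher information at the input level $u$ is $g_t/(1+\alpha\phi_tu)$.

Our first result (Theorem \ref{th:main}) assumes that this quantity lies between $\gamma_-$ and $\gamma_+$ times its value for a reference channel with independent increments. It states that
\begin{equation}\label{eq:intro}
\gamma_-\int_0^\alpha R(a)\,da\le I(X;Y)\le\gamma_+\int_0^\alpha R(a)\,da .
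\end{equation}
Here $R(a)$ is the risk of the conditional mean estimator \emph{of the channel under study} at amplitude $a$, measured with the loss of the reference channel. The constants depend neither on the input law nor on $T$. The case $\gamma_\pm=1$ contains (\ref{eq:gauss}), (\ref{eq:poisson}) and the switching channels of \cite{Rev}. For a normal martingale with $\alpha|\phi_tX_t|\le\varepsilon$, it follows that (\ref{eq:gauss}) holds in integrated form with relative error at most $\varepsilon$.

The second result (Theorem \ref{th:e}) assumes only that, for each input signal, the \emph{mean} Fisher information is at most that of the reference. The mutual information is then at most $e/(e-1)$ times that of the reference. Counters with dead time show that the constant is optimal.

The third result (Theorem \ref{th:rigid}) explains why these statements are inequalities. A normal martingale with the chaos representation property satisfies the exact analogue of (\ref{eq:gauss}) and (\ref{eq:poisson}) if and only if its increments are independent. For the Az\'ema martingales with $\beta\in[-2,0)$ there is no exact relation with any smooth loss, even one depending on time and on the whole output path. When the jumps have one sign, a relation with any such loss forces independent increments.

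Causal formulas for the mutual information go back to Duncan \cite{Duncan} and Kabanov \cite{Kabanov}, and hold for general semimartingale channels \cite{JVW18}. The noncausal formulas of \cite{AW}, \cite{JVW17} and \cite{GW} concern Poisson, L\'evy and marked Poisson observations, whose increments are independent given the input. For systems driven by Brownian motion we refer to \cite{PP} and \cite{HS}. In \cite{HS}, feedback and memory add a correction term to (\ref{eq:gauss}). Our first two results borrow ideas from the less noisy comparison of channels \cite{KM}, \cite{MP}, \cite{PW} and from submodular optimization \cite{CCPV}, \cite{AN}, as we indicate where they are used.

The paper is organized as follows. Section \ref{sec:ex} presents two examples, and Section \ref{sec:an} collects the stochastic analysis that we need. In Section \ref{sec:cme} we compare the conditional mean estimators of two channels. Section \ref{sec:mi} contains the first two results and Section \ref{sec:rigid} the third. The Appendix recalls some facts on chaos expansions.

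\section{Two channels in which information decreases}\label{sec:ex}

The right-hand sides of (\ref{eq:gauss}) and (\ref{eq:poisson}) are nonnegative. We first show that even this sign is lost without independent increments. We write $I(\alpha)$ for the mutual information at amplitude $\alpha$. The proof uses some notation and formulas from the next sections, which do not depend on it.

\begin{prop}\label{prop:ex}
\begin{itemize}
\item[i)] Let $\varepsilon,K>0$. There are a normal martingale with $\phi_t\in\{0,\varepsilon\}$ and a $[0,1]$-valued input, random only on an interval of length one, such that $I'(1)<-K$.
\item[ii)] For the Az\'ema martingale with $\beta=-2$ there is a binary input such that $I(1)<I(\sqrt{0.95})$.
\end{itemize}
\end{prop}

\begin{proof}
i) On $[0,T_0]$ let $\phi=0$ and $X=1$. On $(T_0,T_0+1]$ let $\phi=\varepsilon\mathbf 1_{\{Y_{T_0}>T_0\}}$, and let $X$ be constant and uniform on $\{0,1\}$. Denote by $I_0$ and $I_\varepsilon$ the mutual informations of this last input on a unit interval, for $\phi\equiv0$ and $\phi\equiv\varepsilon$. With $\Phi$ the standard normal distribution function,
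\[
I(\alpha)=I_0(\alpha)-\Phi\big((\alpha-1)\sqrt{T_0}\big)\big(I_0(\alpha)-I_\varepsilon(\alpha)\big).
\]
Lemma \ref{lem:interp} and (\ref{eq:B}) give $I_\varepsilon(1)<I_0(1)$. Hence $I'(1)\to-\infty$ as $T_0\to\infty$.

ii) Here $Y_t^2=t$ and $\phi_t=-2Y_{t-}$. Take $T=1+\delta$ and
\[
x_t=-\frac{0.48}{\sqrt t}\,\mathbf 1_{[96^{-2},1]}(t)+0.4\,\mathbf 1_{(1,T]}(t).
\]
For small $\delta$ we have $|\phi_tx_t|\le0.96$, and $\int_0^1x_t\,dt=-0.95$. Let $X$ be uniform on the two signals $x^\pm=x\pm\varepsilon\mathbf 1_{(1,T]}$, and let $M$ be the output law. Then
\[
I(\alpha)=\tfrac12\sum_\pm D(\P_{\alpha x^\pm}\|\P_{\alpha x})-D(M\|\P_{\alpha x}).
\]
The density of $M$ is $L_{\alpha x}+O(\varepsilon^2)$ in every $L^p$, so the last term is $O(\varepsilon^4)$. By (\ref{eq:KL}) and $\E_{\alpha x}[Y_t]=\alpha\int_0^tx_s\,ds$,
\[
\lim_{\varepsilon\to0}\frac{2I(\alpha)}{\varepsilon^2}
=\alpha^2\int_1^T\E_{\alpha x}\Big[\frac1{1-0.8\alpha Y_t}\Big]dt
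=\alpha^2\int_1^T\frac{1+0.8\alpha^2\int_0^tx_s\,ds}{1-0.64\alpha^2t}\,dt .
\]
After division by $\delta$, this tends to $\alpha^2(1-0.76\alpha^2)/(1-0.64\alpha^2)$ as $\delta\to0$. The limit exceeds $0.673$ for $\alpha^2=0.95$ and equals $2/3$ for $\alpha=1$.
\end{proof}

\section{Analysis of martingale channels}\label{sec:an}

Let $Y$ be the canonical c\`adl\`ag process on $[0,T]$, and let $(\F_t)$ be its natural filtration, augmented under a probability $\P_0$ with expectation $\E_0$. We assume that $Y$ is a square integrable martingale with $Y_0=0$ and
\begin{equation}\label{eq:struct}
d[Y]_t=g_t\,dt+\phi_t\,dY_t ,
\end{equation}
where $g\ge0$ and $\phi$ are \emph{bounded} predictable processes. We call $(g,\phi)$ the characteristics of $Y$. We have $d\langle Y\rangle_t=g_t\,dt$, a jump at time $t$ has size $\phi_t$, and the continuous part of $Y$ is carried by $\{\phi=0\}$; see \cite{Emery}. Here are the main examples.
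\begin{itemize}
\item If $(g,\phi)$ is deterministic, then $Y$ has independent increments \cite[Theorem II.4.15]{JS}. It is Gaussian on $\{\phi=0\}$, and elsewhere it has compensated Poisson jumps of size $\phi_t$ at rate $g_t/\phi_t^2$. We then speak of a \emph{Gaussian-Poisson channel}.
\item A counter with intensity $k_t(\lambda+\alpha X_t)$, where $k$ is bounded and predictable, corresponds to $g=k/\lambda$ and $\phi=1/\lambda$.
\item The Az\'ema martingales have $g=1$ and $\phi_t=\beta Y_{t-}$. We always take $\beta\in[-2,0)$. Then $|\phi_t|\le\sqrt{2|\beta|t}$, and the chaos representation property holds \cite{Emery}.
\end{itemize}

A bounded measurable function $x$ is \emph{admissible} if $1+\phi_tx_t\ge c$ for some constant $c>0$. Its likelihood process solves
\[
dL_x(t)=L_x(t-)\,x_t\,dY_t,\qquad L_x(0)=1 .
\]
We write $L_x=L_x(T)$ and $\P_x=L_x\,\P_0$, and we denote by $\E_x$ the corresponding expectation.

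Products of vectors are taken coordinatewise. For a smooth function $f$ on $(0,\infty)^n$ and $u\in\mathbb R^n$, set
\[
\A_{\phi,u}f(l)=\frac{f(l(1+\phi u))-f(l)-\phi\sum_il_iu_i\,\partial_if(l)}{\phi^2}.
\]
Here and below, such quotients are extended to $\phi=0$ by continuity. Let $x=(x^1,\dots,x^n)$ be admissible functions and $L=(L_{x^1},\dots,L_{x^n})$. The second order terms in It\^o's formula for $f(L)$ add up to $\int\A_{\phi_r,x_r}f(L(r-))\,d[Y]_r$. Taking $f(l)=l_i^p$, localizing and using Gronwall's lemma, we see that $L_{x^i}(t)$ has bounded moments of every real order. Consequently
\begin{equation}\label{eq:ito}
\E_0f(L(t))-\E_0f(L(s))=\int_s^t\E_0\big[g_r\,\A_{\phi_r,x_r}f(L(r))\big]dr
\end{equation}
whenever $f$ and its first two derivatives grow polynomially in the $l_i$ and $1/l_i$. Gronwall's lemma also gives
\begin{equation}\label{eq:cont}
\E_0|L_x(t)-L_{x'}(s)|^2\le C\big(\|x-x'\|_{L^2}^2+|t-s|\big)
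\end{equation}
for uniformly bounded $x,x'$. Finally, the Picard series of a linear equation driven by $dY$ and $dt$ with bounded coefficients converges in every $L^p$. The solution is therefore analytic in any parameters on which the coefficients depend linearly.

The losses of this paper are built from
\[
H_\phi(u)=\frac{(1+\phi u)\log(1+\phi u)-\phi u}{\phi^2},\qquad
\psi_\phi(u)=uH_\phi'(u)=\frac{u\log(1+\phi u)}{\phi},
\]
and from the Bregman divergence
\begin{equation}\label{eq:B}
B_\phi(u,v)=H_\phi(u)-H_\phi(v)-H'_\phi(v)(u-v)=\int_v^u\frac{u-z}{1+\phi z}\,dz .
\end{equation}
Applying (\ref{eq:ito}) to $f(l,l')=l\log(l/l')$, we obtain the relative entropy
\begin{equation}\label{eq:KL}
D(\P_x\|\P_{x'})=\int_0^T\E_x\big[g_t\,B_{\phi_t}(x_t,x_t')\big]dt .
\end{equation}

We now describe the inputs. Fix $\alpha>0$ and compact intervals $J_t\ni0$ whose endpoints are bounded and measurable in $t$. Every martingale channel in Sections \ref{sec:cme} and \ref{sec:mi} is assumed to satisfy, for some $c>0$,
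\begin{equation}\label{eq:H}
1+\alpha\phi_tu\ge c\qquad\text{for all }u\in J_t,\quad dt\otimes d\P_0\text{-a.e.}
\end{equation}
A \emph{signal} is an element $x$ of $L^2([0,T])$ with $x_t\in J_t$ a.e. An \emph{input} is a random signal $X$, with law $\mu$. It is \emph{finite} if $\mu$ has finite support. At amplitude $a\in[0,\alpha]$, the output has law $\P_{ax}$ given $X=x$, and $\E$ refers to the joint law. With $m=\int L_{ax}\,\mu(dx)$, we have
\begin{equation}\label{eq:bayes}
\hat X_t=\frac1m\int x_tL_{ax}\,\mu(dx),\qquad
I(a)=\int\E_0[L_{ax}\log L_{ax}]\,\mu(dx)-\E_0[m\log m].
\end{equation}

\begin{lemma}\label{lem:approx}
Every input $X$ is a limit in mean square of finite inputs $X^n$. Along such a sequence $I(a)$ converges, and so do $\E\int_0^T\theta(t,X^n_t)dt$ and $\E\int_0^T\theta(t,\hat X^n_t)dt$, to the corresponding quantities for $X$. Here $\theta$ is any bounded measurable function that is continuous in its second variable.
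\end{lemma}

\begin{proof}
The first claim follows from separability. By (\ref{eq:cont}), $L_{aX^n}\to L_{aX}$ and $m^n\to m$ in $L^2$, which gives the convergence of $I(a)$. The numerators in (\ref{eq:bayes}) converge in $L^1(dt\otimes d\P_0)$. Hence $\hat X^n\to\hat X$ in measure, and the rest follows by dominated convergence.
\end{proof}

\section{Comparison of conditional mean estimators}\label{sec:cme}

\subsection{An interpolation formula}

Fix $\pi\in(0,\infty)^n$ and $b\in\mathbb R^n$. We shall use the two homogeneous functions
\[
q_1(l)=\sum_i\pi_il_i\log\frac{l_i}{m},\qquad q_2(l)=\frac{(\sum_ib_il_i)^2}{m},\qquad\text{where } m=\sum_i\pi_il_i .
\]
With $\hat u=m^{-1}\sum_i\pi_il_iu_i$, a direct computation gives
\begin{align}
\A_{\phi,u}q_1(l)&=\sum_i\pi_il_iB_\phi(u_i,\hat u)=\sum_i\pi_il_iH_\phi(u_i)-mH_\phi(\hat u),\label{eq:q1}\\
\A_{\phi,u}q_2(l)&=\frac{1}{1+\phi\hat u}\cdot\frac{\big(\sum_ib_il_i(u_i-\hat u)\big)^2}{m}.\label{eq:q2}
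\end{align}
Note that the jump size enters (\ref{eq:q2}) only through the first factor.

The next lemma observes one channel up to time $t$ and another one afterwards. This device proves the tensorization of the less noisy order in discrete time (see \cite{PW}), and it is related to the forward-backward calculus of \cite{KMP}. What matters here is that only the second channel needs independent increments.

\begin{lemma}\label{lem:interp}
Let $Y$ have characteristics $(g,\phi)$, and let $Z$ be an independent martingale with deterministic characteristics $(\bar g,\bar\phi)$. Let $L$ and $\bar L$ be the likelihood vectors of $n$-tuples $x$ and $\bar x$, admissible for $Y$ and $Z$ respectively. Put $\Lambda(s,t)=L(s)\bar L(T)/\bar L(t)$. Then, for $q=q_1$ and for $q=q_2$,
\[
\E_0q(L(T))-\E_0q(\bar L(T))=\int_0^T\E_0\Big[\big(g_t\A_{\phi_t,x_t}q-\bar g_t\A_{\bar\phi_t,\bar x_t}q\big)(\Lambda(t,t))\Big]dt .
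\]
\end{lemma}

\begin{proof}
Set $Q(s,t)=\E_0q(\Lambda(s,t))$, so that the left-hand side is $Q(T,T)-Q(0,0)$. The operators $\A$ commute with multiplication of the argument by a fixed positive vector. Conditioning on $Z$ and using (\ref{eq:ito}), we get for $s<t$
\[
Q(t,t)-Q(s,t)=\int_s^t\E_0\big[g_r\A_{\phi_r,x_r}q(\Lambda(r,t))\big]dr .
\]
Read backwards from $T$, the increments of $Z$ form a martingale with the reversed characteristics, and $\bar L(T)/\bar L(r)$ is its likelihood process. Conditioning on $Y$, we thus get
\[
Q(s,s)-Q(s,t)=\int_s^t\E_0\big[\bar g_r\A_{\bar\phi_r,\bar x_r}q(\Lambda(s,r))\big]dr .
\]
The functions (\ref{eq:q1}) and (\ref{eq:q2}) are homogeneous of degree one in $l$, with uniformly bounded gradients on the simplex. They are therefore uniformly Lipschitz on the positive orthant. By (\ref{eq:cont}), replacing $\Lambda(r,t)$ and $\Lambda(s,r)$ by $\Lambda(r,r)$ changes each integral by $O((t-s)^{3/2})$. We subtract the two identities, sum over a partition of $[0,T]$, and let its mesh tend to zero.
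\end{proof}

\subsection{Ordering of the risks}

From now on we fix deterministic reference characteristics $(\bar g,\bar\phi)$ satisfying (\ref{eq:H}). The risk of the conditional mean estimator of the channel $Y$ at amplitude $a$ is
\begin{equation}\label{eq:R}
R(a)=\frac1a\,\E\int_0^T\bar g_t\big[\psi_{\bar\phi_t}(aX_t)-\psi_{\bar\phi_t}(a\hat X_t)\big]dt .
\end{equation}
It is bounded on $(0,\alpha]$. For $(\bar g,\bar\phi)=(1,0)$ and $(1/\lambda,1/\lambda)$, it has the form of the right-hand side of (\ref{eq:gauss}) and of (\ref{eq:poisson}) respectively.

For $\gamma\ge0$, let $Z^\gamma$ be the Gaussian-Poisson channel with characteristics $(\gamma\bar g,\bar\phi)$. We denote its mutual information by $\bar I(a,\gamma)$. We denote by $\bar R(a,\gamma)$ the expression (\ref{eq:R}) with $\hat X_t$ replaced by $\E[X_t|Z^\gamma]$.

\begin{prop}\label{prop:comp}
Let $0<a\le\alpha$ and assume that, $dt\otimes d\P_0$-a.e.,
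\[
\frac{g_t}{1+a\phi_tu}\ \ge\ \frac{\gamma\bar g_t}{1+a\bar\phi_tu}\qquad\text{for all }u\in J_t .
\]
Then every input satisfies $I(a)\ge\bar I(a,\gamma)$ and $R(a)\le\bar R(a,\gamma)$. If the hypothesis is reversed, so are both conclusions.
\end{prop}

\begin{proof}
By Lemma \ref{lem:approx} we may assume that $X$ takes values $x^1,\dots,x^n$ with probabilities $p_i>0$. We apply Lemma \ref{lem:interp} to $Y$ and $Z^\gamma$, with the functions $ax^i$ in both channels. In (\ref{eq:q2}) we have $\hat u\in aJ_t$. Hence
\[
\E_0q_2(L(T))\ge\E_0q_2(\bar L(T))\qquad\text{for all }\pi\text{ and }b .
\]
Let $f$ be a function of the input, with values $f_i$. We deduce the inequality
\begin{equation}\label{eq:order}
\E\,\Psi(\E[f|Y])\ \ge\ \E\,\Psi(\E[f|Z^\gamma])
\end{equation}
for several $\Psi$. The choice $\pi_i=p_i$, $b_i=p_if_i$ gives it for $\Psi(w)=w^2$. For $f\ge0$ and $s>0$, the choice $\pi_i=p_i(f_i+s)$, $b_i=p_i$ gives it for $\Psi(w)=1/(w+s)$. Affine functions give equality. As in \cite{MP}, we pass to logarithms through integral representations:
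\[
-\log w=\int_0^\infty\Big[\frac1{w+s}-\frac1{1+s}\Big]ds,\qquad
w\log w=\int_0^\infty\Big[\frac s{w+s}+\frac w{1+s}-1\Big]ds .
\]
Thus (\ref{eq:order}) holds for $w\log w$ when $f\ge0$, and for $-\log w$ when $f>0$.

Taking $\Psi(w)=w\log w$ and $f=\mathbf 1_{\{X=x^i\}}$ and summing over $i$, we compare the conditional entropies of $X$. This gives $I(a)\ge\bar I(a,\gamma)$. For the risks, fix $t$. If $\bar\phi_t=0$, we take $f=X_t$ and use $\psi_0(u)=u^2$. Otherwise we take $f=1+a\bar\phi_tX_t$ and use
\[
\psi_{\bar\phi_t}(u)=\bar\phi_t^{-2}(w\log w-\log w),\qquad w=1+\bar\phi_tu .
\]
Integration in $t$ gives $R(a)\le\bar R(a,\gamma)$. The reversed case is identical.
\end{proof}

\section{Mutual information and conditional mean estimation}\label{sec:mi}

\subsection{Gaussian-Poisson channels}

The next proposition is the relation of \cite{GSV05}, \cite{GSV08}, \cite{Rev} and \cite{AW}, written for arbitrary deterministic characteristics. We include a proof because it follows quickly from Lemma \ref{lem:interp}. For the channel $Z^\gamma$ at amplitude $\alpha$, let
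\[
\rho(\gamma)=\E\int_0^T\bar g_t\,B_{\bar\phi_t}\big(\alpha X_t,\alpha\E[X_t|Z^\gamma]\big)dt .
\]

\begin{prop}\label{prop:GP}
For every input,
\[
\bar I(\alpha,\gamma)=\gamma\int_0^\alpha\bar R(a,\gamma)\,da=\int_0^\gamma\rho(s)\,ds .
\]
For finite inputs, $\partial_a\bar I(a,\gamma)=\gamma\bar R(a,\gamma)$ at every $a\in(0,\alpha]$.
\end{prop}

\begin{proof}
Let $X$ be finite, with probabilities $\pi_i$. Lemma \ref{lem:interp}, applied to $q_1$ and to two independent Gaussian-Poisson channels, gives
\[
\bar I(a',\gamma')-\bar I(a,\gamma)=\int_0^T\bar g_t\,\E_0\Big[\big(\gamma'\A_{\bar\phi_t,a'x_t}q_1-\gamma\A_{\bar\phi_t,ax_t}q_1\big)(\Lambda(t,t))\Big]dt .
\]
In particular $\bar I$ is locally Lipschitz.

As $(a',\gamma')\to(a,\gamma)$, the vector $\Lambda(t,t)$ can be coupled so as to converge in $L^1$ to the likelihood vector of $Z^\gamma$ at amplitude $a$. For the amplitude this follows from (\ref{eq:cont}). For the gain, the noise with the larger gain is the sum of the other one and of an independent noise with gain $|\gamma'-\gamma|\bar g$. The likelihoods multiply, and the extra factor tends to $1$ in $L^2$.

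We now divide by $a'-a$ or by $\gamma'-\gamma$, and use (\ref{eq:q1}) together with $\partial_aH_\phi(au)=\psi_\phi(au)/a$. This gives $\partial_a\bar I=\gamma\bar R$ and $\partial_\gamma\bar I(\alpha,\gamma)=\rho(\gamma)$. Since $\bar I$ vanishes when $a=0$ or $\gamma=0$, the integrated formulas follow. Lemma \ref{lem:approx} extends them to all inputs.
\end{proof}

\subsection{Channels with dependent increments}

We come to the first main result.

\begin{theorem}\label{th:main}
Let $(g,\phi)$ and the deterministic pair $(\bar g,\bar\phi)$ be bounded and satisfy (\ref{eq:H}). Assume that there are constants $0\le\gamma_-\le\gamma_+$ such that, $dt\otimes d\P_0$-a.e.,
\begin{equation}\label{eq:fisher}
\gamma_-\,\frac{\bar g_t}{1+\alpha\bar\phi_tu}\ \le\ \frac{g_t}{1+\alpha\phi_tu}\ \le\ \gamma_+\,\frac{\bar g_t}{1+\alpha\bar\phi_tu}\qquad\text{for all }u\in J_t .
\end{equation}
Then, for every input,
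\[
\gamma_-\int_0^\alpha R(a)\,da\ \le\ I(\alpha)\ \le\ \gamma_+\int_0^\alpha R(a)\,da .
\]
\end{theorem}

\begin{proof}
Since $J_t$ is an interval containing $0$, condition (\ref{eq:fisher}) remains true when $\alpha$ is replaced by any $a\in(0,\alpha]$. We use Proposition \ref{prop:comp} for the information, then Proposition \ref{prop:GP}, and then Proposition \ref{prop:comp} for the risk. This gives
\[
I(\alpha)\le\bar I(\alpha,\gamma_+)=\gamma_+\int_0^\alpha\bar R(a,\gamma_+)\,da\le\gamma_+\int_0^\alpha R(a)\,da ,
\]
and in the same way
\[
I(\alpha)\ge\bar I(\alpha,\gamma_-)=\gamma_-\int_0^\alpha\bar R(a,\gamma_-)\,da\ge\gamma_-\int_0^\alpha R(a)\,da .
\]
\end{proof}

Both inequalities are equalities when $Y=Z^\gamma$ and $\gamma_\pm=\gamma$. The Gaussian and the Poisson references give the following statements.

\begin{corollary}\label{cor:main}
\begin{itemize}
\item[i)] Let $g\equiv1$, and assume that $\alpha|\phi_tu|\le\varepsilon<1$ for $u\in J_t$. Then
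\[
\Big|\int_0^\alpha a\,\E\int_0^T(X_t-\hat X_t)^2dt\,da-I(\alpha)\Big|\le\varepsilon\,I(\alpha),
\]
where $\hat X$ is computed at amplitude $a$. For an Az\'ema martingale this applies to every bounded input with $\alpha\sqrt{2|\beta|t}\,|X_t|\le\varepsilon$.
\item[ii)] Consider a counter with intensity $k_t(\lambda+\alpha X_t)$, where $\lambda>0$, the input is nonnegative and bounded, and $k$ is predictable with values in $[k_-,k_+]$. Let $R$ be the right-hand side of (\ref{eq:poisson}), computed for this counter. Then $k_-\int_0^\alpha R\le I(\alpha)\le k_+\int_0^\alpha R$.
\end{itemize}
\end{corollary}

\begin{remark}
The integration in $a$ cannot be removed. In Proposition \ref{prop:ex} i), the error in Corollary \ref{cor:main} i) is arbitrarily small and the mean square error is at most $1$, while $I'(1)$ is arbitrarily negative.
\end{remark}

\subsection{How much information memory can add}

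Condition (\ref{eq:fisher}) is pathwise, so it gives little for a counter that is switched off most of the time. The second main result replaces it by a bound in mean. Its proof turns the noncausal relation into the differential inequality that produces the constant $1-1/e$ in submodular optimization \cite{CCPV}, \cite{AN}.

\begin{theorem}\label{th:e}
Let $(g,\phi)$ and the deterministic pair $(\bar g,\bar\phi)$ be bounded and satisfy (\ref{eq:H}). Assume that for $\mu$-almost every $x$ and almost every $t$,
\begin{equation}\label{eq:mean}
\E_{\alpha x}\Big[\frac{g_t}{1+\alpha\phi_tu}\Big]\le\frac{\bar g_t}{1+\alpha\bar\phi_tu}\qquad\text{for all }u\in J_t .
\end{equation}
Then
\[
I(\alpha)\le\frac e{e-1}\,\bar I(\alpha,1).
\]
The constant cannot be decreased, even when $\phi=\bar\phi=1$ and $g$ takes only the values $0$ and $1$.
\end{theorem}

\begin{proof}
By (\ref{eq:B}), (\ref{eq:KL}) and (\ref{eq:mean}), for $\mu$-almost every $x$ and every signal $x'$,
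\begin{equation}\label{eq:dom}
D(\P_{\alpha x}\|\P_{\alpha x'})\le\int_0^T\bar g_t\,B_{\bar\phi_t}(\alpha x_t,\alpha x'_t)\,dt .
\end{equation}
Take $Y$ and $Z^\gamma$ conditionally independent given $X$. The estimator $X'=\E[X|Z^\gamma]$ is a random signal, because each $J_t$ is an interval. A mutual information is at most the mean relative entropy with respect to any fixed output law. Given $Z^\gamma$ we choose the law $\P_{\alpha X'}$, and obtain
\[
I(\alpha)\le I(X;Z^\gamma)+I(X;Y|Z^\gamma)\le\bar I(\alpha,\gamma)+\E\,D(\P_{\alpha X}\|\P_{\alpha X'})\le\bar I(\alpha,\gamma)+\rho(\gamma).
\]
By Proposition \ref{prop:GP}, this says that $\partial_\gamma\big(e^\gamma\bar I(\alpha,\gamma)\big)\ge e^\gamma I(\alpha)$ for almost every $\gamma$. Integration over $[0,1]$ proves the inequality.

For the optimality, take $\alpha=1$, $\phi=\bar\phi=1$ and $g_t=\mathbf 1_{\{t\le S\}}$, where $S$ is the time of the first jump. This counter has intensity $1+x_t$ until its first count and is dead afterwards. Fix $\tau,\delta\in(0,1)$ and let $T$ be a multiple of $\tau$. Cut each period of length $\tau$ into $n$ equal slots, and let $A_i$ be the union of the $i$-th slots. Let $X$ be uniform on the $n$ signals defined by $1+x^i=\delta+n\mathbf 1_{A_i}$. Then
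\[
\E_{x^i}[g_t]=\exp\Big(-\int_0^t(1+x^i_s)\,ds\Big)\le e^{\tau-t},
\]
so (\ref{eq:mean}) holds with $\bar g_t=e^{\tau-t}$.

Guessing $i$ from the slot that contains $S$ fails with probability at most $e^{-T}+\delta e^\tau$. By Fano's inequality,
\[
I(1)\ge(1-e^{-T}-\delta e^\tau)\log n-\log2 .
\]
Given the input, the number of counts of $Z^1$ is Poisson with mean at most $\kappa=(1+\delta)\tau e^\tau/(1-e^{-\tau})$. When there is no count, the path of $Z^1$ is deterministic. Therefore
\[
\bar I(1,1)\le(1-e^{-\kappa})\log n+\log2 .
\]
Let $n\to\infty$, and then $T\to\infty$ and $\tau,\delta\to0$. Since $\kappa\to1$, the ratio approaches $e/(e-1)$.
\end{proof}

\begin{remark}
The proof uses the channel $Y$ only through (\ref{eq:dom}). The bound therefore holds for any channel defined on all signals, with any output space, whose relative entropies are dominated by those of a Gaussian-Poisson channel.
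\end{remark}

\section{Exact relations and independent increments}\label{sec:rigid}

In this section we work in the class considered in \cite[Section VI]{Rev}, with bounded $\phi$. Thus $g\equiv1$ and $Y$ has the chaos representation property. We denote by $\N$ the number operator, whose properties (A1)--(A3) are recalled in the Appendix. A relation at any fixed amplitude becomes one at amplitude $1$ when the input is rescaled, so we consider only $\alpha=1$.

\begin{definition}
A \emph{smooth loss} is a measurable function $\ell(t,\omega,u,v)$ of the time, of the whole output path and of $u,v\in[0,r]$, which is $C^3$ in $v$ and is bounded together with its first three derivatives in $v$. Here $r>0$ is any number with $r\|\phi\|_\infty<1$. The channel satisfies an \emph{exact relation} with the loss $\ell$ if
\begin{equation}\label{eq:exact}
I'(1)=\E\int_0^T\ell(t,Y,X_t,\hat X_t)\,dt
\end{equation}
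for every finite input with values in $[0,r]$.
\end{definition}

The loss suggested by (\ref{eq:gauss}), (\ref{eq:poisson}) and \cite{Rev} is $\psi_{\phi_t}(u)-\psi_{\phi_t}(v)$. We call it the \emph{canonical loss}.

\subsection{An identity for products of three likelihoods}

For a triple $e=(e_1,e_2,e_3)$ of real step functions, let $U_t(e)$ be the solution of
\begin{equation}\label{eq:U}
dU_t=U_{t-}\big[(e_1+\phi_te_2+\phi_t^2e_3)\,dY_t+(e_2+\phi_te_3)\,dt\big],\qquad U_0=1 .
\end{equation}
By (\ref{eq:struct}) and the product rule, $L_{x^1}L_{x^2}L_{x^3}=U_T(e)$ when $e_j(t)$ is the $j$-th elementary symmetric polynomial $\sigma_j(x^1_t,x^2_t,x^3_t)$. Multiplying the three signals by $a$ multiplies $e_j$ by $a^j$. Accordingly we set
\[
\D F(e)=\frac d{da}F(ae_1,a^2e_2,a^3e_3)\Big|_{a=1}.
\]

\begin{lemma}\label{lem:three}
Assume that (\ref{eq:exact}) holds with a smooth loss. Then, for almost every $t$, the variable $\phi_t$ is in the domain of $\N$, and $\xi_t=\N\phi_t$ is bounded uniformly in $t$. For all step functions $e$,
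\begin{equation}\label{eq:three}
\D\,\E_0[U_T(e)]=\E_0\Big[U_T(e)\int_0^T\big(2e_2+(3\phi_t+\xi_t)e_3\big)dt\Big].
\end{equation}
For the canonical loss, $\xi=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: differentiation in the prior.} Let $x^0=0$, and let $x^1,x^2,x^3$ be step functions with values in $[0,r]$. Give $x^i$ a probability proportional to $p_i\ge0$, with $p_0=1$. Write $L_i=L_{x^i}$ and $m=\sum_ip_iL_i$. By (A1) and $\E_0[\N L_i]=0$, relation (\ref{eq:exact}) multiplied by $\sum_ip_i$ reads
\begin{equation}\label{eq:hom}
\sum_ip_i\E_0[(\N L_i)\log L_i]-\E_0[(\N m)\log m]=\E_0\int_0^T\Theta_t(1,p_1L_1,p_2L_2,p_3L_3;x_t)\,dt .
\end{equation}
Here, for $u=(u_1,u_2,u_3)$ and $u_0=0$,
\[
\Theta_t(w;u)=\sum_{i=0}^3w_i\,\ell\Big(t,Y,u_i,\frac{\sum_jw_ju_j}{\sum_jw_j}\Big).
\]
We apply $\partial_{p_1}\partial_{p_2}\partial_{p_3}$ at $p_1=p_2=p_3=0$. This can be done under the expectations, since $m\ge1$ and the derivatives of $\Theta_t$ of orders one to three are bounded on $\{w_0=1,\ w\ge0\}$. The first sum in (\ref{eq:hom}) is linear and disappears. The second term gives the sum of the three terms $\E_0[(\N L_i)L_jL_k]$. Hence
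\begin{equation}\label{eq:chi}
\D\,\E_0[L_1L_2L_3]=\E_0\Big[L_1L_2L_3\int_0^T\chi_t(x_t)\,dt\Big],
\end{equation}
where $\chi_t(u)=\partial_{w_1}\partial_{w_2}\partial_{w_3}\Theta_t(1,0,0,0;u)$ is bounded.

If $u_2=u_3=0$, then $\Theta_t$ is a homogeneous function of degree one of $(w_0+w_2+w_3,\,w_1)$. Its derivative in $w_1$ at $w_1=0$ is then constant, so $\chi_t(u_1,0,0)=0$. For the canonical loss, the expansion $\psi_\phi(v)=v^2-\phi v^3/2+O(v^4)$ gives
\begin{equation}\label{eq:can}
\chi_t(u)=2\sigma_2(u)+3\phi_t\sigma_3(u).
\end{equation}

\emph{Step 2: identification of $\chi$.} Fix $u\in[0,r]^3$ and a step function $h$ with values in $[0,r]$. Choose $(x^1,x^2,x^3)$ equal to $u$ on $(t,t+\delta]$ and to $(h,0,0)$ elsewhere. Write $\sigma_j=\sigma_j(u)$. By (\ref{eq:U}), identity (\ref{eq:chi}) becomes
\[
\int_t^{t+\delta}\E_0\big[(\D U_s)(\sigma_2+\phi_s\sigma_3)+U_s(2\sigma_2+3\phi_s\sigma_3)\big]ds=\E_0\Big[U_T\int_t^{t+\delta}\chi_s(u)\,ds\Big].
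\]
As $\delta\to0$ we have $U_T\to L_h$ in $L^2$. Uniformly in $s\in(t,t+\delta]$, we also have $U_s\to L_h(t)$ and $\D U_s\to\N L_h(t)$ in $L^2$. Let $t$ be a Lebesgue point of the $L^2(\P_0)$-valued functions $\phi_s$ and $\chi_s(u)$. This condition does not involve $h$. Dividing by $\delta$, we get
\begin{equation}\label{eq:ident}
\E_0[L_h\chi_t(u)]=2\sigma_2(u)+\sigma_3(u)\,\E_0\big[(3L_h+\N L_h)\phi_t\big].
\end{equation}

Define the bounded process $\xi_t=r^{-3}\big(\chi_t(r,r,r)-6r^2\big)-3\phi_t$. By (\ref{eq:ident}), $\E_0[L_h\xi_t]=\E_0[(\N L_h)\phi_t]$ for all $h$ as above. By (A2), this means that $\phi_t$ is in the domain of $\N$ and that $\N\phi_t=\xi_t$. Since the $L_h$ are total, (\ref{eq:ident}) now gives, for each $u$,
\[
\chi_t(u)=2\sigma_2(u)+(3\phi_t+\xi_t)\sigma_3(u),\qquad dt\otimes d\P_0\text{-a.e.}
\]
For the canonical loss, (\ref{eq:can}) shows that $\xi=0$.

\emph{Step 3: analytic continuation.} We have proved (\ref{eq:three}) when $e$ comes from three step functions with values in $[0,r]$. On a fixed partition, both sides are analytic in the values of $e$. The image of $[0,r]^3$ under $(\sigma_1,\sigma_2,\sigma_3)$ has nonempty interior, so the identity holds for all $e$.
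\end{proof}

\subsection{The rigidity theorem}

We can now prove the third main result.

\begin{theorem}\label{th:rigid}
Let $Y$ satisfy (\ref{eq:struct}) with $g\equiv1$ and bounded $\phi$, and let it have the chaos representation property.
\begin{itemize}
\item[i)] The exact relation holds with the canonical loss if and only if $\phi$ is deterministic, that is, if and only if $Y$ has independent increments.
\item[ii)] An Az\'ema martingale with $\beta\in[-2,0)$ satisfies no exact relation with any smooth loss.
\item[iii)] Assume that $\phi\ge0$ or that $\phi\le0$. Then an exact relation holds with some smooth loss if and only if $\phi$ is deterministic.
\end{itemize}
\end{theorem}

\begin{proof}
If $\phi$ is deterministic, Proposition \ref{prop:GP} gives the exact relation with the canonical loss. Conversely, for this loss Lemma \ref{lem:three} gives $\N\phi_t=0$, so $\phi_t$ is constant for almost every $t$. This proves i).

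Assume now that (\ref{eq:exact}) holds with some smooth loss. Let $0\le\tau<s<T$, and let $h$, $v$, $w$ be step functions supported in $[0,\tau]$, $(\tau,s]$ and $(s,T]$ respectively. For $j\in\{2,3\}$ put
\[
G=\int w_t\phi_t\,dt,\qquad V_j=\int v_t\big(\phi_t^{j-1}dY_t+\phi_t^{j-2}dt\big),\qquad W=\int w_t\big(\phi_t^2\,dY_t+\phi_t\,dt\big).
\]
We have $\N G=\int w_t\xi_t\,dt$ and $\E_0[W|\F_s]=\E_0[G|\F_s]$. Starting from $e=(h,0,0)$, add $\varepsilon v$ to $e_j$ and $\varepsilon'w$ to $e_3$. The supports are disjoint, so
\[
U_T(e)=L_h\,\big(1+\varepsilon V_j+O(\varepsilon^2)\big)\big(1+\varepsilon'W+O(\varepsilon'^2)\big).
\]
We compare the coefficients of $\varepsilon\varepsilon'$ in (\ref{eq:three}). The process $\xi$ is adapted by (A1), and we obtain
\begin{equation}\label{eq:two}
\E_0\big[(jL_h+\N L_h)V_jG\big]=\E_0\big[L_hV_j\,\N G\big]+\E_0\big[L_hC_jG\big],
\end{equation}
where $C_2=2\int v_t\,dt$ and $C_3=\int v_t(3\phi_t+\xi_t)\,dt$.

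Take first $j=2$. The terms containing $\int v_t\,dt$ cancel, by the symmetry of $\N$. By (A3), we can write $G=\E_0G+\int\eta_t\,dY_t$ and $\N G=\int(\eta_t+\N\eta_t)\,dY_t$. The It\^o isometry turns what remains of (\ref{eq:two}) into
\[
\int v_t\,\E_0\big[(2L_h+\N L_h)\phi_t\eta_t\big]dt=\int v_t\,\E_0\big[L_h\phi_t(\eta_t+\N\eta_t)\big]dt .
\]
Since $v$ is arbitrary, the two expectations agree for almost every $t\in(\tau,s)$. We let $h$ and $\tau$ run through the countable family of (A2). It follows that, for almost every $t<s$,
\begin{equation}\label{eq:key}
\E_0\big[F\phi_t\,\N\eta_t\big]=\E_0\big[(F+\N F)\phi_t\eta_t\big]
\end{equation}
for every $\F_t$-measurable $F$ in the domain of $\N$.

For an Az\'ema martingale take $w=\mathbf 1_{(s,T]}$. Then $\eta_t=\beta(T-s)$ for $t<s$, so $\N\eta_t=0$. With $F=Y_t$, relation (\ref{eq:key}) becomes $0=2\beta^2t(T-s)$. This contradiction proves ii).

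Assume finally that $\phi$ has one sign. The choice $F=\eta_t$ in (\ref{eq:key}) gives $\E_0[\phi_t\eta_t^2]=0$, and hence $\phi_t\eta_t=0$. The right-hand side of (\ref{eq:key}) then vanishes for a dense set of $F$, so $\phi_t\,\N\eta_t=0$ as well. Thus $\int v_t\phi_t^2\,dY_t$ is orthogonal to both $G$ and $\N G$.

We now use (\ref{eq:two}) with $j=3$ and $h=0$. With $G'=\int v_t\phi_t\,dt$, it reads
\[
3\E_0[G'G]=\E_0[G'\N G]+\E_0[(3G'+\N G')G],
\]
that is, $\E_0[G'\N G]=0$. Cut an interval $[0,t]$ into $n$ equal parts, and let $G_1,\dots,G_n$ be the integrals of $\phi$ over them. We have just shown that $\E_0[G_i\N G_k]=0$ for $i\ne k$. Since $\phi$ and $\xi$ are bounded, the variable $K=\int_0^t\phi_r\,dr$ satisfies
\[
\E_0[K\N K]=\sum_{i=1}^n\E_0[G_i\N G_i]=O(1/n).
\]
Hence $\E_0[K\N K]=0$ and $K$ is constant. As $t$ is arbitrary, $\phi$ is deterministic, which proves iii).
\end{proof}

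\begin{remark}
\begin{itemize}
\item The chaos representation property cannot be dropped. Toss a coin at time $0$, and run either a Brownian motion or a compensated Poisson process. The increments are dependent. The output reveals the coin, however, and the canonical relation follows by conditioning on it.
\item We have not determined whether iii) holds for every bounded $\phi$ taking both signs. Part i) covers this case for the canonical loss, and part ii) covers the Az\'ema martingales for all smooth losses.
\end{itemize}
\end{remark}

\section{Appendix}

Let $Y$ be a normal martingale, with multiple integrals $I_k$ (see \cite{Privault}). The chaos representation property means that every $F\in L^2(\F_T)$ is an orthogonal sum $\sum_{k\ge0}I_k(f_k)$, with symmetric kernels $f_k$. The number operator is $\N F=\sum_kkI_k(f_k)$, defined whenever this series converges in $L^2$. It is self-adjoint and nonnegative, and its kernel consists of the constants. We have used the following facts.

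\begin{itemize}
\item[(A1)] We have $L_h=\sum_kI_k(h^{\otimes k})/k!$, and therefore $\N L_h=\frac d{da}L_{ah}\big|_{a=1}$. Conditioning on $\F_t$ restricts each kernel to $[0,t]^k$, so it commutes with $\N$.

\item[(A2)] Let $r>0$ and $t\in(0,T]$. Consider the step functions $h$ with rational breakpoints and rational values in $[0,r]$ that are supported in $[0,\tau]$ for some rational $\tau<t$. The corresponding $L_h$ span a core for $\N$ on $L^2(\F_t)$.

Indeed, $h\mapsto L_h$ is continuous from $L^2([0,t])$ to the graph norm of $\N$. We may therefore allow all step functions on $[0,t]$ with values in $[0,r]$. By analyticity in these values and by polarization, the span is then dense in $L^2(\F_t)$. It is invariant under the semigroup $e^{-s\N}$, which maps $L_h$ to $L_{e^{-s}h}$. A dense invariant subspace of the domain is a core.

\item[(A3)] If $G=\sum_kI_k(f_k)$, then $G=\E_0G+\int_0^T\eta_t\,dY_t$ with
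\[
\eta_t=\sum_{k\ge1}kI_{k-1}\big(f_k(\cdot,t)\mathbf 1_{[0,t]^{k-1}}\big).
\]
If $G$ is in the domain of $\N$, the same formula applied to $\N G$ shows that $\eta_t$ is in the domain for almost every $t$, and that $\N G=\int_0^T(\eta_t+\N\eta_t)\,dY_t$.
\end{itemize}

\end{document}
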